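\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times,hyperref}

\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{CO}[theorem]{Corollary}
\newtheorem{LE}[theorem]{Lemma}
\newtheorem{EG}[theorem]{Example}
\newtheorem{DE}[theorem]{Definition}
\newtheorem*{claim*}{Claim}
\newenvironment{cproof}{\begin{proof}[Proof of Claim]\renewcommand{\qedsymbol}{$\Diamond$}}{\end{proof}}

\title{Precision versus support in dyadic linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a system $Ax=b$, $x\geq\0$ that has an integral solution, where $A$ has $m$ rows and integer entries of absolute value at most $\Delta$. We study how sparse a solution can be made if $t$ bits are allowed after the binary point. Let $\lambda=\log_2(2\sqrt m\Delta)$. We show that the smallest support size is, in the worst case, asymptotic to $m\lambda/\log_2\min\{t,\lambda\}$ as $\min\{t,\lambda\}\to\infty$. Thus, until the bound levels off, halving the support requires squaring the number of bits. We also allow an arbitrary common denominator up to $2^t$, chosen for the instance. The worst case is then $(m\lambda-t+o(m\lambda))/\log_2t$, provided that $t\to\infty$, $t\leq m\lambda$ and $\log t=o(\lambda)$. In particular, when $t\to\infty$ and $t=o(\lambda)$, powers of two are asymptotically optimal denominators in the worst case.
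\end{abstract}

\section{Introduction}

A vector is \emph{dyadic} if it is $1/2^t$-integral for some integer $t\geq0$. We call $t$ the \emph{precision}. Abdi, Cornu\'ejols, Guenin and Tun\c{c}el~\cite{DLP} proved that linear programs over dyadic vectors can be solved in polynomial time. They also bounded two measures of the size of a solution: its precision, and its number of nonzero entries.

These two measures are treated separately in~\cite{DLP}, but they compete. At precision $0$ we are solving an integer program, and each additional bit may admit sparser solutions. How much sparsity do $t$ bits buy? How many bits are needed to get the full benefit of dyadic numbers? Would other denominators of the same length do better? We answer these questions for worst-case instances, up to lower order terms.

Let $A\in\Z^{m\times n}$, and suppose that $\|A\|_\infty$, the largest absolute value of an entry, is at most the positive integer $\Delta$. All logarithms are in base $2$, and
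\[
\lambda:=\log(2\sqrt m\Delta).
\]
We call $Ax=b$, $x\geq\0$ an \emph{$(m,\Delta)$-system} if it has an integral solution. The number of columns is arbitrary. Any system with a dyadic solution is of this form once $b$ is scaled by a power of two, and $t$ then counts the additional bits.

\begin{DE}
Let $\sigma(m,\Delta,t)$ be the least $s$ such that every $(m,\Delta)$-system has a $1/2^t$-integral solution of support size at most $s$. Let $\rho(m,\Delta,t)$ be the least $s$ such that every $(m,\Delta)$-system has a $1/D$-integral solution of support size at most $s$, for some positive integer $D\leq2^t$ that may depend on the system.
\end{DE}

Both functions are nonincreasing in $t$, and $m\leq\rho\leq\sigma$.

Earlier work concerns the two ends of the scale. For $t=0$, Eisenbrand and Shmonin~\cite{ES} proved the upper bound $2m\log(4m\Delta)$. This was lowered to $2m\lambda$ by Aliev et al.~\cite{ADEOW}, and to $(1+o(1))m\lambda$ by Berndt et al.~\cite{BBJMS}. With unlimited precision, \cite[\S5]{DLP} gives the bound $m(1+0.84\ln m+1.68\ln\Delta)$, which is still of order $m\lambda$. For integral solutions without sign constraints, Aliev, Averkov, De Loera and Oertel~\cite{AADO} and Dubey and Liu~\cite{DL} obtained bounds of order $m\lambda/\log\lambda$, and \cite[\S6]{DLP} predicts similar behaviour for dyadic programs. Kuhlmann, Oertel and Weismantel~\cite{KOW} studied a different trade-off, in which solutions stay integral and the equations are relaxed. We know of no earlier worst-case support bound in terms of $m$ and $\Delta$ that varies with the precision. The paper is organized as follows.

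In Section~\ref{sec:foundation}, we collect tools on the entropy of random combinations of columns.

In Section~\ref{sec:lower}, we construct the hard systems. The known examples for dyadic programs force a variable to be nonzero through a congruence modulo a prime. Each prime can serve at most $m$ variables, so the small primes soon run out. Our main observation is that at bounded precision the same primes can be reused many times. Indeed, the numerators of a solution can be confined to a bounded set, on which $m$ equations do the work of many more.

In Section~\ref{sec:upper}, we develop the matching upper bounds. We select a small set of columns, and use it to absorb most of the other columns, a constant fraction at a time. A separate argument removes the odd primes from the denominator.

In Section~\ref{sec:main}, we combine the two sides. Theorem~\ref{main-dyadic} states that
\[
\sigma(m,\Delta,t)=(1+o(1))\frac{m\lambda}{\log\min\{t,\lambda\}}\qquad\text{as }\min\{t,\lambda\}\to\infty.
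\]
It also gives the order of magnitude for all values of the parameters. Hence the order $m\lambda$ of the support bound in~\cite{DLP} cannot be improved at any fixed precision, and $t$ bits improve it by a factor of at most $O(\log(2+t))$. Theorem~\ref{main-rational} states that
\[
\rho(m,\Delta,t)=\Big(1-\frac{t}{m\lambda}+o(1)\Big)\frac{m\lambda}{\log t}\qquad\text{if }t\to\infty,\ t\leq m\lambda,\ \log t=o(\lambda).
\]
This describes the passage from the integer Carath\'eodory bound towards Carath\'eodory's theorem, which gives $\rho=m$ for $t\geq m\lambda$. Both formulas hold along every sequence of triples $(m,\Delta,t)$ that meets the stated conditions. In particular, they cover single equations, as well as $0,\pm1$ matrices.

Section~\ref{sec:conclusion} lists some open questions. Standard facts are stated in Appendix~\ref{sec:primer}.

\section{Foundational results}\label{sec:foundation}

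We write $a_1,\ldots,a_n$ for the columns of $A$, and $H$ for entropy in bits. All random vectors are integral and take finitely many values. Put
\[
\mu:=\lambda+\log(3\sqrt\lambda).
\]
Since $\lambda\geq1$, we have $\mu\leq3\lambda$. Moreover, $\mu=(1+o(1))\lambda$ as $\lambda\to\infty$.

\subsection{Solutions with few large entries}

\begin{LE}\label{entropy}
Let $n,R\geq1$, and let $c_1,\ldots,c_n$ be independent random integers in $[0,R]$. Then $H(\sum_jc_ja_j)\leq m\log(3R\Delta\sqrt n)$. If $n\leq4m\lambda$, this is at most $m(\mu+\log R)$.
\end{LE}
\begin{proof}
Each coordinate has variance at most $nR^2\Delta^2/4$. Apply \eqref{massey} to each coordinate, and use $2\pi e/3<9$.
\end{proof}

The next lemma is a version of the pigeonhole argument in~\cite{ES}.

\begin{LE}\label{lex}
Let $x$ be the lexicographically smallest integral solution of an $(m,\Delta)$-system. Then $x$ has support size at most $4m\lambda$. If $n\leq4m\lambda$ and $K$ is a positive integer, then at most $m+m\mu/K$ entries of $x$ are at least $2^K$.
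\end{LE}
\begin{proof}
Let $R$ be a positive integer, and suppose that $I:=\{j:x_j\geq R\}$ is nonempty. The map $u\mapsto\sum_{j\in I}u_ja_j$ is injective on $\{0,\ldots,R\}^I$. For if $u\neq u'$ had the same image, then $x\pm(u-u')$ would both be solutions, and one of them would precede $x$. Applying Lemma~\ref{entropy} to a uniformly random $u$ gives
\[
|I|\log(R+1)\leq m\log(3R\Delta\sqrt{|I|}).
\]
For $R=1$ and $\nu:=|I|/m$, this yields $\nu\leq\lambda+1+\frac12\log\nu\leq2\lambda+\nu/2$, so $\nu\leq4\lambda$. For $R=2^K$ and $n\leq4m\lambda$, it yields $|I|K\leq m(\mu+K)$.
\end{proof}

\subsection{Distributions that are almost invariant under a shift}

For a random vector $Y$ and $v\in\Z^m$, let $d_Y(v)$ be the total variation distance between the laws of $Y$ and $Y+v$. Thus, if $p$ is the law of $Y$, then $1-d_Y(v)=\sum_w\min\{p(w),p(w+v)\}$. Observe that $d_Y(kv)\leq|k|\,d_Y(v)$ for $k\in\Z$, and that $d_{Y+Z}(v)\leq d_Y(v)$ if $Z$ is independent of $Y$.

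\begin{LE}\label{shift}
If $\xi_1,\ldots,\xi_k$ are fair bits, independent of each other and of $Y$, then
\[
H\Big(Y+\sum_i\xi_iv_i\Big)\leq H(Y)+\sum_id_Y(v_i).
\]
\end{LE}
\begin{proof}
By induction and the last observation, we may assume $k=1$. A bit with mean $\theta$ has entropy at least $2\min\{\theta,1-\theta\}$. Hence $H(\xi_1\mid Y+\xi_1v_1)\geq1-d_Y(v_1)$, and \eqref{information} completes the proof.
\end{proof}

We need a partial converse. The second half of its proof is the classical coupling idea of Mineka~\cite{Mineka}.

\begin{LE}\label{smooth}
Let $K\geq1$, and let $U$ be uniform on $\{0,\ldots,K\}$ and independent of $Y$. Suppose that $H(Y+Uv)-H(Y)\leq\log(K+1)-\frac12$. Then the sum $Z$ of $\ell$ independent copies of $Y$ satisfies $d_Z(K!\,v)\leq5K\cdot K!/\sqrt\ell$.
\end{LE}
\begin{proof}
By Jensen's inequality, every probability vector $\pi$ satisfies
\[
H(\pi)\leq2\log\sum_u\sqrt{\pi_u}\leq(\log e)\sum_{u\neq u'}\sqrt{\pi_u\pi_{u'}}.
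\]
Let $p_u$ be the law of $Y+uv$. By \eqref{information} and the inequality above,
\[
\frac12\leq H(U\mid Y+Uv)\leq\frac{\log e}{K+1}\sum_{u\neq u'}\sum_w\sqrt{p_u(w)p_{u'}(w)}.
\]
So for some $u>u'$ the inner sum is at least $1/(3K)$. By Cauchy--Schwarz it is at most $\sqrt{2\gamma}$, where $\gamma:=\sum_w\min\{p_u(w),p_{u'}(w)\}$. Thus $\gamma\geq1/(18K^2)$.

Let $v':=(u-u')v$ and $f(w):=\min\{p_0(w),p_0(w+v')\}$. Then $f$ has total mass $\gamma$, and $p_0(w)\geq\frac12(f(w)+f(w-v'))$. We may therefore generate $Y$ so that, with probability $\gamma$, it equals $Y'+\xi v'$, where $Y'$ has law $f/\gamma$ and $\xi$ is an independent fair bit.

Generate all $\ell$ copies in this way, and let $N\sim\mathrm{Bin}(\ell,\gamma)$ be the number of fair bits used. Conditionally on everything except these bits, $Z$ is a fixed vector plus $\mathrm{Bin}(N,\frac12)\,v'$. By the binomial estimates in Appendix~\ref{sec:primer},
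\[
d_Z(v')\leq\mathbb E\,(N+1)^{-1/2}\leq(\gamma\ell)^{-1/2}\leq5K/\sqrt\ell.
\]
Since $u-u'$ divides $K!$, the lemma follows.
\end{proof}

\section{Examples where low precision forces large support}\label{sec:lower}

We begin with an explicit example that shows how primes are reused. Its building block, the row $(Q/q_1~\cdots~Q/q_k)$, goes back to Cook, Fonlupt and Schrijver~\cite{CFS}, and is used in~\cite{DLP,ADEOW,DL}.

\begin{EG}\label{digits}
Let $q_1,\ldots,q_k$ be distinct odd primes with product $Q$. Let $g\geq1$, $n:=gk$ and $M:=2^{t+1}nQ$. Let $A$ have the columns $(1,M^iQ/q_j)^\top$ for $0\leq i<g$ and $j\in[k]$. Then every $1/2^t$-integral solution of $Ax=A\1$, $x\geq\0$ has full support.
\end{EG}
\begin{proof}
Let $y:=2^t(x-\1)$. The first equation gives $\|y\|_1\leq2^{t+1}n$, so the integers $z_i:=\sum_j(Q/q_j)y_{ij}$ satisfy $|z_i|<M$. The second equation reads $\sum_iM^iz_i=0$, so every $z_i$ vanishes. Hence $q_j$ divides $y_{ij}$, and $2^tx_{ij}\equiv2^t\not\equiv0\pmod{q_j}$.
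\end{proof}

Primes of size $t^{1+o(1)}$ suffice to make $\log Q$ much larger than $t$. If also $\log n=O(t)$, then each column costs only about $\log t$ bits of $\Delta$. To exploit the factor $\sqrt m$ in $\lambda$, we need two more ingredients: blocks with small entries, and a substitute for the powers of $M$.

\subsection{Blocks that enforce congruences}

\begin{LE}\label{block}
Let $\Pi_1,\Pi_2$ be disjoint sets of odd primes, with $k\geq1$ elements in total. Put
\[
r:=\prod_{q\in\Pi_1}(q+1),\qquad G:=\prod_{q\in\Pi_1}\sqrt q\prod_{q\in\Pi_2}q.
\]
There is an integer matrix $B$ with $r$ rows, consisting of $r/2$ columns labelled $q$ for each $q\in\Pi_1$ and $r$ columns labelled $q$ for each $q\in\Pi_2$, such that the following hold:
\begin{enumerate}[\;\;(a)]
\item $\|B\|_\infty\leq\prod_{q\in\Pi_2}q$, and $\|By\|_2\leq\sqrt k\,G\|y\|_2$ for all $y$;
\item if $y$ is integral and $By=\0$, then each $y_j$ is divisible by the label of column $j$.
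\end{enumerate}
If $\Pi_1=\emptyset$, then $B$ is the row $(G/q:q\in\Pi_2)$.
\end{LE}
\begin{proof}
For $q\in\Pi_1$, let $C_q$ be Paley's conference matrix. It has order $q+1$, entries $0,\pm1$, and $C_qC_q^\top=qI$. Over $\F_q$ its row space is self-orthogonal, so its rank is at most $(q+1)/2$. We can thus form a matrix $E_q$ from $(q+1)/2$ standard unit vectors that are linearly independent modulo the column space of $C_q$ over $\F_q$. For $q\in\Pi_2$, let $C_q:=(q)$ and $E_q:=(1)$.

In both cases there is a matrix $L_q$ over $\F_q$ with $L_qC_q=0$ and $L_qE_q=I$, and $C_q$ is invertible modulo every prime other than $q$.

Let $B_q$ be the Kronecker product of all the matrices $C_{q'}$, in a fixed order, with the factor $C_q$ replaced by $E_q$. Let $B$ consist of the matrices $B_q$ side by side. The entries are bounded as claimed, and each $B_q$ has operator norm at most $G$. This gives (a).

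For (b), work over $\F_q$. Multiply $By=\0$ on the left by the Kronecker product that has $L_q$ in position $q$ and $C_{q'}^{-1}$ in each other position $q'$. This sends $B_q$ to the identity and every other $B_{q'}$ to zero, which proves (b).
\end{proof}

\begin{LE}\label{count}
Let $B$ be as in Lemma~\ref{block}, let $n$ be the number of columns of $I_g\otimes B$, and let $F\geq1$. Then the set $\{(I_g\otimes B)y:y\in\Z^n,\|y\|_1\leq Fn\}$ has at most $(363F^2k^4G)^{gr}$ elements.
\end{LE}
\begin{proof}
Let $M:=gr$, so $n\leq Mk$. For $\alpha\geq1$, the number of points of $\Z^M$ of $1$-norm at most $\alpha M$ is at most $2^M\binom{\lfloor\alpha M\rfloor+M}{M}\leq(11\alpha)^M$.

Write $y=y'+y''$, where $y'$ keeps the $\min\{M,n\}$ entries of largest absolute value. There are at most $\binom{Mk}{M}(11Fk)^M\leq(33Fk^2)^M$ choices for $y'$. Since $\|y''\|_\infty\leq Fk$ and $\|y''\|_1\leq FkM$, we have $\|y''\|_2\leq Fk\sqrt M$. By Lemma~\ref{block}(a), the vector $(I_g\otimes B)y''$ has $1$-norm at most $Fk^2GM$. So there are at most $(11Fk^2G)^M$ choices for it.
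\end{proof}

\subsection{Packing many blocks into few rows}

We replace the powers of $M$ in Example~\ref{digits} by random combinations of rows. This follows the coin-weighing method of Erd\H{o}s and R\'enyi~\cite{ER}. Knop, Pilipczuk and Wrochna~\cite{KPW} used coin-weighing matrices to compress integer programs. We need an estimate of Littlewood--Offord type. It is a special case of Kesten's inequality~\cite{Kesten}, up to the constant, and we include a short proof.

\begin{LE}\label{LO}
Let $u_1,\ldots,u_w$ be independent and uniform on a set of $U\geq2$ consecutive integers, where $w\geq1$. If $z_1,\ldots,z_w$ are nonzero integers, then $\Pr(\sum_iu_iz_i=0)\leq3/(U\sqrt w)$.
\end{LE}
\begin{proof}
We may assume $w\geq2$. Let $\varphi(\theta):=|\sin\pi U\theta|/(U|\sin\pi\theta|)$. By Fourier inversion and H\"older's inequality, the probability is at most $\int_{-1/2}^{1/2}\varphi^w$. For $|\theta|\leq1/U$, Euler's product for the sine gives
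\[
\varphi(\theta)=\prod_{j\geq1,\ U\nmid j}(1-U^2\theta^2/j^2)\leq e^{-U^2\theta^2}.
\]
For $1/U\leq|\theta|\leq1/2$, we have $\varphi(\theta)\leq1/(2U|\theta|)$. So the integral is at most $\frac1U\big(\sqrt{\pi/w}+2^{1-w}/(w-1)\big)\leq3/(U\sqrt w)$.
\end{proof}

We are ready for the main construction.

\begin{theorem}\label{low}
For every $0<\epsilon<1/100$ there is a $t_0$ such that, whenever $t_0\leq t\leq\epsilon^2\lambda/2$,
\[
\rho(m,\Delta,t)\geq(1-19\epsilon)\frac{m\lambda}{\log t}.
\]
\end{theorem}
\begin{proof}
Throughout, $t$ is large in terms of $\epsilon$, and hence so is $\lambda$. Let $P:=\lceil t/\epsilon\rceil\leq\epsilon\lambda$. Let $\Pi$ be the set of primes in $(P,2P]$, let $k:=|\Pi|$, and let $Q$ be their product. By \eqref{pnt},
\[
2^P\leq Q\leq\prod_{q\in\Pi}(q+1)\leq2^{2P}\leq2^{2\epsilon\lambda}.
\]
Call $\Delta$ \emph{large} if $\Delta\geq4Q$, and \emph{small} otherwise. If $\Delta$ is small, then
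\begin{equation}\label{m-large}
\sqrt m=2^{\lambda-1}/\Delta\geq2^{(1-3\epsilon)\lambda}.
\end{equation}
Apply Lemma~\ref{block} with $(\Pi_1,\Pi_2)=(\emptyset,\Pi)$ if $\Delta$ is large, and with $(\Pi,\emptyset)$ if $\Delta$ is small. In both cases $r\leq m$ and $P/2\leq\log G\leq2\epsilon\lambda$. Moreover, $B$ has at least $r\log G/\log(2P)$ columns, shared equally among the $k$ labels. Let
\[
g^*:=\frac{(1-13\epsilon)m\lambda}{r\log G},\qquad g:=\lfloor g^*\rfloor.
\]
Since $g^*\geq m/(3\epsilon r)\geq1/(3\epsilon)$, we have $g\geq(1-3\epsilon)g^*\geq m/(4\epsilon r)$.

Define a random vector $\phi:=(u_1e_{h_1},\ldots,u_ge_{h_g})\in(\Z^r)^g$, with all choices independent. Here $e_h$ denotes a unit vector, and each $h_i$ is uniform on $[r]$. If $\Delta$ is large, each $u_i$ is uniform on $\{U+1,\ldots,2U\}$, where $U:=\lfloor\Delta/(2Q)\rfloor\geq2$. If $\Delta$ is small, each $u_i$ is uniform on $\{0,1\}$.

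Say that $z=(z_1,\ldots,z_g)\in(\Z^r)^g$ is \emph{spread} if at least $\epsilon g$ of its blocks $z_i$ are nonzero.

\begin{claim*}
If $z$ is spread, then $\Pr(\phi^\top z=0)\leq2^{-(1-6\epsilon)\lambda}$.
\end{claim*}
\begin{cproof}
Let $w\geq m/(4r)$ be the number of nonzero blocks. If $\Delta$ is large, then $r=1$ and $U\geq\Delta/(4Q)$. So Lemma~\ref{LO} bounds the probability by $24Q/(\Delta\sqrt m)=48Q\,2^{-\lambda}$, which suffices.

Suppose $\Delta$ is small. Let $N$ be the number of indices $i$ such that entry $h_i$ of $z_i$ is nonzero. Then $N$ stochastically dominates $\mathrm{Bin}(w,1/r)$. Given the $h_i$, the probability is at most $3/\sqrt{N+1}$, by Lemma~\ref{LO}. Averaging gives the bound $3\sqrt{r/w}\leq6r/\sqrt m$. Now use $r\leq2^{2\epsilon\lambda}$ and \eqref{m-large}.
\end{cproof}

If $\Delta$ is large, let the rows of $A$ be $m$ independent copies of $\phi^\top(I_g\otimes B)$. If $\Delta$ is small, take the all-ones row followed by $m-1$ such copies. In both cases $\|A\|_\infty\leq\Delta$, and at least $(1-\epsilon)m$ rows are random. Also, the entries of the first row are positive and within a factor $4$ of each other.

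Let $F:=5\cdot2^t$, and let $\mathcal Z$ be the set in Lemma~\ref{count}. We have
\[
\log(363F^2k^4)\leq2t+4\log P+14\leq5\epsilon\log G,
\]
so $\log|\mathcal Z|\leq(1+5\epsilon)gr\log G\leq(1-8\epsilon)m\lambda$. By the claim, a given spread vector is orthogonal to all the copies of $\phi$ with probability at most $2^{-(1-7\epsilon)m\lambda}$. We may therefore fix $A$ so that this happens for no spread vector of $\mathcal Z$.

Let $b:=A\1$, let $1\leq D\leq2^t$, and let $x\geq\0$ be integral with $Ax=Db$. The first row gives $\|x\|_1\leq4Dn$, so $y:=x-D\1$ satisfies $\|y\|_1\leq Fn$. Thus $z:=(I_g\otimes B)y$ lies in $\mathcal Z$. Since $Ay=\0$, it is not spread.

So at least $(1-\epsilon)g$ blocks of $z$ vanish. In each of them, Lemma~\ref{block}(b) shows that $x_j\equiv D$ modulo the label of $j$. At most $t/\log P\leq\epsilon k$ of the labels divide $D$, by \eqref{pnt}. Hence the support size of $x$ is at least
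\[
(1-\epsilon)^2\,\frac{gr\log G}{\log(2P)}\geq(1-18\epsilon)\frac{m\lambda}{\log(2P)}\geq(1-19\epsilon)\frac{m\lambda}{\log t}.\qedhere
\]
\end{proof}

\subsection{High precision}

For larger $t$ no compression is needed. Instead we vary the primes from block to block, so that each prime factor of the denominator affects few columns.

\begin{LE}\label{high}
Let $P\geq2\lambda$ be an integer larger than a suitable absolute constant. There is an $(m,\Delta)$-system with the following property. If $D$ has $\nu$ prime factors in $(P,2P]$, then every $1/D$-integral solution has support size at least
\[
\Big(1-\frac1P\Big)m\Big(\frac{\lambda}{\log(2P)}-3\Big)-\nu\max\Big\{1,\frac{8m\lambda}{P}\Big\}.
\]
\end{LE}
\begin{proof}
Let $k_1:=\max\{0,\lfloor\log m/\log(2P)\rfloor-2\}$ and $k_2:=\lfloor\log\Delta/\log(2P)\rfloor$. Then
\[
k_1/2+k_2\geq\lambda/\log(2P)-3,\qquad k_1+k_2\leq2\lambda/\log(2P).
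\]
We may assume $k_1+k_2\geq1$, as otherwise the bound is trivial. Let $h:=\min\{m,\lfloor P/(2\lambda)\rfloor\}$. By \eqref{pnt}, there are $h$ disjoint sets of $k_1+k_2$ primes in $(P,2P]$. Build a block from each set by Lemma~\ref{block}, with $|\Pi_1|=k_1$ and $|\Pi_2|=k_2$. Its entries are at most $\Delta$ in absolute value.

Divide the $m$ rows into $h$ parts of size $\lfloor m/h\rfloor$ or $\lceil m/h\rceil$. In part $i$, place as many copies of block $i$ as fit. All copies use disjoint rows and columns, and all other entries are zero. Call this matrix $A$, and let $b:=A\1$.

If $k_1=0$, every row is used. Otherwise each block has at most $m/(4P^2)$ rows, while each part has at least $m/P$ rows. So $A$ has at least $(1-1/P)m(k_1/2+k_2)$ columns. Each prime labels at most $\lceil m/h\rceil\leq\max\{1,8m\lambda/P\}$ of them. By Lemma~\ref{block}(b), a $1/D$-integral solution is nonzero on every column whose label does not divide $D$.
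\end{proof}

\section{Bounding the support size at a given precision}\label{sec:upper}

Fix an $(m,\Delta)$-system with $b\neq\0$. By Lemma~\ref{lex}, after deleting columns we may assume that $n\leq4m\lambda$ and that there is an integral solution $x^0\geq\1$. We do so throughout this section. Fix an integer $K\geq2$, and put
\[
\eta:=4^{-K}/10,\qquad\ell:=(5K\cdot K!/\eta)^2.
\]
Note that $\ell$ is an integer and $\log\ell=O(K\log K)$.

For $J\subseteq[n]$, a random vector is \emph{$(J,R)$-bounded} if it has the form $\sum_{j\in J}c_ja_j$, where the $c_j$ are independent random integers in $[0,R]$.

\subsection{From almost invariance to small support}

The next lemma adapts the partial colouring method of Beck~\cite{Beck} and Spencer~\cite{Spencer}. Here the error of each partial colouring is cancelled exactly by the columns in $J$.

\begin{LE}\label{eliminate}
Let $E,R,T$ be positive integers with $T\geq KR$. Suppose $V$ is $(J,R)$-bounded and $d_V(Ea_j)\leq\eta$ for all $j\notin J$. Then the system has a $1/(ET)$-integral solution of support size at most $|J|+m+15m\lambda/K$.
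\end{LE}
\begin{proof}
Let $x'$ be the lexicographically smallest nonnegative integral solution of $\sum_{j\notin J}x'_ja_j=T\sum_{j\notin J}x^0_ja_j$. Put $x_j:=Ex'_j$ for $j\notin J$, and $x_j:=ETx^0_j$ for $j\in J$. Then $Ax=ETb$. By Lemma~\ref{lex}, at most $m+3m\lambda/K$ indices have $x'_j\geq2^K$. We leave these entries unchanged.

Let $I:=\{j\notin J:0<x'_j<2^K\}$. We perform $K$ rounds, stopping early if $I$ becomes empty. Each round preserves $Ax$ and changes each entry in $J$ by an integer of absolute value at most $R$. It multiplies each entry in $I$ by $0$, $1$ or $2$. At least $|I|/8$ of these entries become zero, and their indices leave $I$.

Let us describe a round. For $j\in I$, the number $x_j/E$ is an integer at most $4^K$, so $d_V(x_ja_j)\leq1/10$. Let $\xi$ be uniform on $\{0,1\}^I$ and independent of $V$, and let $S:=V+\sum_{j\in I}\xi_jx_ja_j$. By Lemma~\ref{shift} and \eqref{information}, $H(\xi\mid S)\geq0.9|I|$. So some value of $S$ is compatible with at least $2^{0.9|I|}$ values of $\xi$.

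A Hamming ball of radius $|I|/4$ has at most $2^{0.82|I|}$ points. Hence two of these values, $\xi'$ and $\xi''$, differ in more than $|I|/4$ places. Subtracting the two representations of $S$ gives an integral vector $y$, supported on $I\cup J$, such that
\[
Ay=\0,\qquad y_j=(\xi'_j-\xi''_j)x_j\ \ (j\in I),\qquad|y_j|\leq R\ \ (j\in J).
\]
One of $x+y$ and $x-y$ has the required properties.

The entries in $J$ start at $KR$ or more, so they remain nonnegative. At the end, $|I|\leq(7/8)^K\cdot4m\lambda\leq12m\lambda/K$. Thus $x/(ET)$ is the desired solution.
\end{proof}

\subsection{Choosing the columns}

\begin{LE}\label{greedy}
There is an ordered set $J\subseteq[n]$ such that the following hold:
\begin{enumerate}[\;\;(a)]
\item for every initial segment $J_0$ of $J$, the set $\{\sum_{j\in J_0}c_ja_j:c\in\{0,\ldots,K\}^{J_0}\}$ has at least $2^{|J_0|(\log K-1/2)}$ elements;
\item $|J|\leq m\mu/(\log K-\frac12)+2m$;
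\item there is a $(J,\ell K)$-bounded $Z$ with $d_Z(K!\,a_j)\leq\eta$ for all $j\notin J$.
\end{enumerate}
\end{LE}
\begin{proof}
Let $U_1,\ldots,U_n$ be independent and uniform on $\{0,\ldots,K\}$. Start with $J=\emptyset$ and $Y=\0$. While some $j\notin J$ satisfies $H(Y+U_ja_j)-H(Y)>\log(K+1)-\frac12$, append $j$ to $J$ and add $U_ja_j$ to $Y$.

At every stage $H(Y)\geq|J|(\log K-\frac12)$, which gives (a). By Lemma~\ref{entropy}, $H(Y)\leq m(\mu+\log K)$, which gives (b). When the process stops, let $Z$ be the sum of $\ell$ independent copies of $Y$. Then (c) follows from Lemma~\ref{smooth}.
\end{proof}

\subsection{Removing the odd primes}

Lemmas~\ref{eliminate} and~\ref{greedy} produce a denominator divisible by $K!$. We now remove this factor at the cost of a few more columns. The idea is that multiplication by $K!$ is injective on $\Z^m$, and so preserves entropy.

\begin{LE}\label{divide}
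Let $J$ be as in Lemma~\ref{greedy}. There are a set $J'\subseteq[n]\setminus J$, an integer $R$, and a $(J\cup J',R)$-bounded $V$, such that $d_V(a_j)\leq\eta$ for all $j\notin J\cup J'$, and
\[
|J'|=O\Big(\frac{m\lambda}{\log^2K}+mK\log K\Big),\qquad\log R=O(K\log^3K).
\]
The implied constants are absolute.
\end{LE}
\begin{proof}
Let $E:=K!$ and $M:=\lceil\log^2K\rceil$. Let $Z_0,\ldots,Z_{M-1}$ be independent copies of the vector $Z$ from Lemma~\ref{greedy}(c). Define $W_0:=\0$ and $W_{i+1}:=EW_i+Z_i$. Each $W_i$ is $(J,\ell KE^M)$-bounded, so $H(W_M)=O(m\lambda+mMK\log K)$ by Lemma~\ref{entropy}. Since $H(W_0)=0$, we can choose $i<M$ with
\[
H(W_{i+1})-H(W_i)\leq H(W_M)/M.
\]

Let $\xi_1,\ldots,\xi_n$ be new independent fair bits. Start with $J'=\emptyset$ and $X=\0$. While some $j\notin J\cup J'$ satisfies $H(W_i+X+\xi_ja_j)-H(W_i+X)>\frac12$, add $j$ to $J'$ and add $\xi_ja_j$ to $X$. When the process stops,
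\begin{align*}
H(W_i)+|J'|/2&\leq H(W_i+X)=H(EW_i+EX)\\
&\leq H(W_{i+1}+EX)\leq H(W_{i+1})+\eta|J'|.
\end{align*}
The second inequality holds because $Z_i$ is independent of $EW_i+EX$. The third follows from Lemma~\ref{shift}, since $d_{W_{i+1}}(Ea_j)\leq d_Z(Ea_j)\leq\eta$ for $j\in J'$. Hence $|J'|\leq3H(W_M)/M$, as required.

Finally, let $V$ be the sum of $\ell$ independent copies of $W_i+X$, and let $R:=\ell^2KE^M$. For $j\notin J\cup J'$, Lemma~\ref{smooth}, applied with $1$ in place of $K$, gives $d_V(a_j)\leq5/\sqrt\ell\leq\eta$.
\end{proof}

\section{The trade-off between precision and support}\label{sec:main}

\subsection{Dyadic solutions}

\begin{theorem}\label{main-dyadic}
Let $\kappa:=\min\{t,\lambda\}$. As $\kappa\to\infty$,
\[
\sigma(m,\Delta,t)=(1+o(1))\frac{m\lambda}{\log\kappa}.
\]
Moreover, $\sigma(m,\Delta,t)=\Theta(m\lambda/\log(2+\kappa))$ for all $m,\Delta\geq1$ and $t\geq0$, with absolute constants.
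\end{theorem}
\begin{proof}
For the lower bound, fix $0<\epsilon<1/100$. If $t\leq\epsilon^2\lambda/2$, apply Theorem~\ref{low} and $\sigma\geq\rho$. Otherwise $\log\kappa=(1+o(1))\log\lambda$. Apply Lemma~\ref{high} with $P:=\lceil2\lambda\rceil$ and $D=2^t$, so that $\nu=0$. In both cases $\sigma\geq(1-19\epsilon-o(1))m\lambda/\log\kappa$. Now let $\epsilon\to0$.

For the upper bound, let $K:=\lfloor\kappa/\log^4\kappa\rfloor$, and take $J,J',R,V$ from Lemmas~\ref{greedy} and~\ref{divide}. Since $\log(KR)=o(\kappa)$, we may apply Lemma~\ref{eliminate} to $J\cup J'$ with $E=1$ and $T=2^t$. We obtain a $1/2^t$-integral solution of support size at most
\[
\frac{m\mu}{\log K-\frac12}+O\Big(\frac{m\lambda}{\log^2K}+mK\log K\Big)=(1+o(1))\frac{m\lambda}{\log\kappa},
\]
where we used $K\log K\leq\lambda/\log^3\kappa$.

For the last statement, choose an integer $t_1\geq2$ such that $\sigma$ is within a factor $2$ of $m\lambda/\log\kappa$ whenever $\kappa\geq t_1$. Suppose $\kappa<t_1$. Lemma~\ref{lex} gives $\sigma\leq4m\lambda$. If $\lambda<t_1$, then $\sigma\geq m\geq m\lambda/t_1$. Otherwise $t<t_1\leq\lambda$, and $\sigma(m,\Delta,t)\geq\sigma(m,\Delta,t_1)\geq m\lambda/(2\log t_1)$.
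\end{proof}

For instance, for $0,\pm1$ matrices with $t\to\infty$ and $t\leq\log m$, the worst-case support size is $(\frac12+o(1))\,m\log m/\log t$. Further precision does not change the leading term. The same function governs optimal solutions, by an observation from~\cite[\S5]{DLP}.

\begin{CO}
Let $A\in\Z^{m\times n}$ with $\|A\|_\infty\leq\Delta$, let $b\in\Z^m$, and let $w\in\R^n$. Suppose that $\min\{w^\top x:Ax=b,\ x\geq\0,\ x\text{ dyadic}\}$ has a $1/2^k$-integral optimal solution. Then for every integer $t\geq0$ it has a $1/2^{k+t}$-integral optimal solution of support size at most $\sigma(m,\Delta,t)$. This bound is attained with $w=\0$ and $k=0$.
\end{CO}
\begin{proof}
Delete the columns outside the support of the given optimal solution $x$. If $y$ is integral and $Ay=\0$, then $x\pm2^{-i}y$ are both feasible for large $i$, so $w^\top y=0$. Hence every remaining feasible solution is optimal. Apply the definition of $\sigma$ to the right-hand side $2^kb$.
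\end{proof}

\subsection{Arbitrary denominators}

\begin{theorem}\label{main-rational}
Suppose that $t\to\infty$, $t\leq m\lambda$ and $\log t=o(\lambda)$. Then
\[
\rho(m,\Delta,t)=\Big(1-\frac{t}{m\lambda}+o(1)\Big)\frac{m\lambda}{\log t}.
\]
\end{theorem}
\begin{proof}
Fix $0<\epsilon<1/100$. It suffices to prove the formula with $O(\epsilon)+o(1)$ in place of $o(1)$. Note that $\lambda\to\infty$ and $m=o(m\lambda/\log t)$.

\emph{Lower bound.} If $t\leq\epsilon^2\lambda/2$, apply Theorem~\ref{low}. Otherwise apply Lemma~\ref{high} with $P:=\lceil4t/\epsilon^2\rceil\geq2\lambda$. The first term there is $(1-o(1))m\lambda/\log t$. Every $D\leq2^t$ has $\nu\leq t/\log t$, so the subtracted term is at most $(t+2\epsilon^2m\lambda)/\log t$.

\emph{Upper bound.} Reduce the system as in Section~\ref{sec:upper}. Let $K:=\lfloor t/\log^2t\rfloor$, and take $J$ and $Z$ from Lemma~\ref{greedy}. Apply Lemma~\ref{eliminate} with $V=Z$, $E=K!$ and $T=\ell K^2$. As $\log(ET)=o(t)$, we get a solution with denominator at most $2^t$ and support size at most $|J|+o(m\lambda/\log t)$. By Lemma~\ref{greedy}(b), this suffices if $t\leq\epsilon m\lambda$. It also suffices if
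\[
|J|\leq h:=\left\lceil\frac{(1+\epsilon)m\lambda-t}{\log K-\frac12}\right\rceil.
\]

So assume that $t>\epsilon m\lambda$ and $|J|>h$. Let $J_0$ consist of the first $h$ elements of $J$, and let $\mathcal Y$ be the set in Lemma~\ref{greedy}(a). Then $|\mathcal Y|\geq2^{(1+\epsilon)m\lambda-t}$. Let $b':=b-\sum_{j\in J_0}a_j$. Since $x^0\geq\1$, Carath\'eodory's theorem gives a real vector $x^*\geq\0$ with $Ax^*=b'$ and support size at most $m$. For integers $0\leq u\leq2^t/K$, define
\[
v_u:=uKb'-A\lfloor uKx^*\rfloor\in\Z^m,
\]
where the floor is taken entrywise. Then $\|v_u\|_\infty\leq m\Delta$.

All the translates $\mathcal Y+v_u$ lie in a box with $(2(nK+m)\Delta+1)^m$ integral points. This number is at most $2^{(1+o(1))m\lambda}$, because $\log(nK+m)=O(\log(t/\epsilon))=o(\lambda)$. The sizes of the translates add up to at least $2^{(1+\epsilon)m\lambda}/K$, so two of them meet.

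Thus there are $u>u'$ and integers $c_j$ with $|c_j|\leq K$ such that $v_u-v_{u'}=\sum_{j\in J_0}c_ja_j$. Let $D:=(u-u')K$. Then $K\leq D\leq2^t$, and
\[
Db=\sum_{j\in J_0}(D+c_j)a_j+A\big(\lfloor uKx^*\rfloor-\lfloor u'Kx^*\rfloor\big).
\]
This is a nonnegative integral combination of at most $h+m$ columns, as required.
\end{proof}

\begin{CO}
If $t\to\infty$ and $t=o(\lambda)$, then $\rho(m,\Delta,t)/\sigma(m,\Delta,t)\to1$.\qed
\end{CO}

\section{Concluding remarks and future research}\label{sec:conclusion}

Along the hierarchy of integer programs that converges to a dyadic linear program~\cite[\S4]{DLP}, the worst-case support size falls like $1/\log t$, and it levels off at about $\lambda$ bits. For $t=o(\lambda)$, other denominators give no asymptotic advantage in the worst case.

Three questions remain. First, for fixed $t$ we have determined $\sigma$ only up to a constant factor. What is the constant for half-integral solutions? Secondly, our proofs are not algorithmic. Given an integral solution, can one find in polynomial time a $1/2^t$-integral solution of support size $O(\sigma(m,\Delta,t))$? Finally, the matrices in Theorem~\ref{low} are random, and for $\Delta=1$ they use both signs. It would be interesting to have explicit $0,1$ matrices that attain the same leading constant.

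{\small
\begin{thebibliography}{99}
\bibitem{DLP} A.~Abdi, G.~Cornu\'ejols, B.~Guenin, and L.~Tun\c{c}el. Dyadic linear programming and extensions. arXiv preprint, September 2023.
\bibitem{AADO} I.~Aliev, G.~Averkov, J.~A. De~Loera, and T.~Oertel. Sparse representation of vectors in lattices and semigroups. \emph{Math. Program.}, 192:519--546, 2022.
\bibitem{ADEOW} I.~Aliev, J.~A. De~Loera, F.~Eisenbrand, T.~Oertel, and R.~Weismantel. The support of integer optimal solutions. \emph{SIAM J. Optim.}, 28:2152--2157, 2018.
\bibitem{Beck} J.~Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. \emph{Combinatorica}, 1:319--325, 1981.
\bibitem{BBJMS} S.~Berndt, H.~Brinkop, K.~Jansen, M.~Mnich, and T.~Stamm. New support size bounds for integer programming, applied to makespan minimization on uniformly related machines. arXiv:2305.08432, 2023.
\bibitem{CFS} W.~Cook, J.~Fonlupt, and A.~Schrijver. An integer analogue of Carath\'eodory's theorem. \emph{J. Combin. Theory Ser. B}, 40:63--70, 1986.
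\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 1991.
\bibitem{DL} Y.~Dubey and S.~Liu. On the smallest support size of integer solutions to linear equations. arXiv:2307.08826, 2023.
\bibitem{ES} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer cones. \emph{Oper. Res. Lett.}, 34:564--568, 2006.
\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi. On two problems of information theory. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 8:229--243, 1963.
\bibitem{Kesten} H.~Kesten. A sharper form of the Doeblin--L\'evy--Kolmogorov--Rogozin inequality for concentration functions. \emph{Math. Scand.}, 25:133--144, 1969.
\bibitem{KPW} D.~Knop, M.~Pilipczuk, and M.~Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. arXiv:1811.01296, 2018.
\bibitem{KOW} S.~Kuhlmann, T.~Oertel, and R.~Weismantel. Sparse approximation in lattices and semigroups. arXiv:2410.23990, 2024.
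\bibitem{Mineka} J.~Mineka. A criterion for tail events for sums of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 25:163--170, 1973.
\bibitem{Paley} R.~E.~A.~C. Paley. On orthogonal matrices. \emph{J. Math. and Phys.}, 12:311--320, 1933.
\bibitem{Spencer} J.~Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289:679--706, 1985.
\end{thebibliography}}

\appendix
\section{Primer on entropy and primes}\label{sec:primer}

\paragraph{Entropy.} See~\cite{CT} for the following facts. Entropy is subadditive, and it is at most the logarithm of the number of values taken. If $U$ is independent of $Y$, then computing the mutual information of $U$ and $Y+f(U)$ in two ways gives
\begin{equation}\label{information}
H(Y+f(U))-H(Y)=H(U)-H(U\mid Y+f(U))\geq0.
\end{equation}
A random integer $X$ satisfies
\begin{equation}\label{massey}
H(X)\leq\tfrac12\log\big(2\pi e(\operatorname{Var}X+\tfrac1{12})\big).
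\end{equation}

\paragraph{Binomial estimates.} The total variation distance between $\mathrm{Bin}(N,\frac12)$ and its shift by $1$ equals its largest point probability, which is at most $(N+1)^{-1/2}$. If $N\sim\mathrm{Bin}(\ell,\gamma)$, then $\mathbb E\,(N+1)^{-1}\leq1/(\gamma\ell)$, and so $\mathbb E\,(N+1)^{-1/2}\leq(\gamma\ell)^{-1/2}$. Finally, $\sum_{i\leq k/4}\binom ki\leq2^{0.82k}$.

\paragraph{Primes.} Let $k$ be the number of primes in $(P,2P]$. By the prime number theorem, $k\log P=(\log e+o(1))P$. So for all sufficiently large $P$,
\begin{equation}\label{pnt}
P\leq k\log P\leq k\log(2P)\leq2P.
\end{equation}

\paragraph{Conference matrices.} For every odd prime $q$, Paley's construction~\cite{Paley} gives a square matrix $C$ of order $q+1$, with zero diagonal and all other entries $\pm1$, such that $CC^\top=qI$.

\end{document}
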